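# A universal upcrossing inequality for nearest neighbor estimates of conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n$ be the $k_n$-nearest neighbor estimate of $E(Y|X=x)$ from independent observations in $\mathbb R^d$, with $k_n=\lceil cn^\beta\rceil$, $0<\beta<1$, and random tie-breaking. It is shown that the number of fluctuations of the whole sequence $m_n(X)$ is bounded in probability, uniformly over all distributions with $E|Y|\le1$, if and only if the unit ball of the norm is a polytope. For such norms and $Y\ge0$, $EY\le1$, the probability of $N$ upcrossings of a fixed interval in $(0,\infty)$ is $O((\log N)^2/N)$. This is optimal up to the logarithmic factor. For $0\le Y\le1$ the probability is exponentially small. For all other norms, including the euclidean norm with $d\ge2$, noiseless binary data can force order $\log n$ upcrossings by sample size $n$.

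AMS subject classification: 62G08; 62G20; 60F15; 28A15

Keywords: Nearest neighbor regression; Universal strong law; Upcrossing inequality; Covering lemma; Polyhedral norm

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$ with $E|Y|<\infty$. Let $\mu$ be the law of $X$ and $m(x)=E(Y|X=x)$. Walk [14] proved a universal strong law: for increasing $k_n\sim cn^\beta$, the $k_n$-nearest neighbor estimate converges almost surely to $m(x)$ at $\mu$-almost every $x$. Earlier, Stone [13] had obtained consistency in the mean, and Devroye [3] strong pointwise consistency for bounded $Y$. See Györfi *et al.* [5] for the general theory and [6] for recent work in metric spaces. These theorems carry no distribution-free rate, and by Devroye [2] no such rate exists.

Martingales and ergodic averages have no universal rate either. There the substitute is an upcrossing inequality, which limits how often the sequence can change substantially. After Doob's inequality for martingales, Bishop [1] found one for ergodic averages. For nonnegative variables, Ivanov [9] and Kalikow and Weiss [11] obtained exponential bounds. Extensions are due to Hochman [7] and to Jones *et al.* [10], who also treat differentiation of integrals. The multidimensional results rest on translation invariance of the underlying measure. Hochman's ratio ergodic theorem [8] needs no invariance and holds for every norm, but it asserts only convergence.

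This paper determines the norms for which the strong law for conditional expectations has such a quantitative form. For $k_n=\lceil cn^\beta\rceil$ and random tie-breaking, they are exactly the polyhedral norms (Theorems 1 and 2, Corollary). Thus the maximum norm and the $\ell_1$-norm have a guarantee which the euclidean norm lacks for $d\ge2$. Under a first moment condition, the worst-case probability of $N$ upcrossings for polyhedral norms is $N^{-1+o(1)}$, in contrast to the exponential decay in Kolmogorov's law.

The basic tool is a covering lemma that fails for round balls (Lemma 1). It leads to a Vitali argument in the manner of [11] and [7] (Lemmas 2–5). In Lemma 4, the comparison with a dyadic martingale follows the idea of [10], and the boundary estimate is related to [8]. A first moment causes two further difficulties. The estimate follows a local mean whose truncation level moves with $n$ (Lemma 6), and one large observation can enter the neighborhood repeatedly (Lemma 7). Truncation along geometric blocks is taken from Etemadi [4] and Walk [14].

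## 2 Results

Fix a norm on $\mathbb R^d$, $c>0$ and $0<\beta<1$, and put $k_n=\min\{n,\lceil cn^\beta\rceil\}$. Let $V_1,V_2,\dots$ be uniform on $[0,1]$ and independent of each other and of everything else. The *neighbors* of $x$ at time $n$ are the $k_n$ indices $i\le n$ with the lexicographically smallest $(\|X_i-x\|,V_i)$. The estimate $m_n(x)$ is the mean of their $Y_i$. The norm is *polyhedral* if its unit ball is a polytope.

For a real sequence $(z_n)$, let $\mathrm{Up}_{a,b}(z_n)$ be the supremum of all $N$ for which there are $s_1<t_1<\dots<s_N<t_N$ with $z_{s_i}<a$ and $z_{t_i}>b$. Let $J_\varepsilon(z_n)$ be the supremum of all $N$ for which there are $s_1<t_1\le s_2<\dots\le s_N<t_N$ with $|z_{t_i}-z_{s_i}|\ge\varepsilon$.

**Theorem 1.** Let the norm be polyhedral and $0<a<b$. There is $C<\infty$, depending only on the norm and on $c,\beta,a,b$, such that the following holds for all $N\ge2$.

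a) For every distribution with $Y\ge0$ and $EY\le1$,
$$P[\mathrm{Up}_{a,b}(m_n(X))\ge N]\le C\,\frac{(\log N)^2}{N}.$$

b) For some such distribution, depending on $N$, this probability is at least $1/(CN)$.

c) For every distribution with $0\le Y\le1$, it is at most $Ce^{-N/C}$.

**Theorem 2.** Let the norm not be polyhedral. There is $C=C(c,\beta)$ such that for all large $N$ there is a distribution, with $X$ having a density and $Y\in\{0,1\}$ a function of $X$, for which
$$P\big[\mathrm{Up}_{1/5,\,2/5}\big(m_n(X):n\le e^{CN}\big)\ge N\big]\ge\tfrac14 .$$

**Corollary.** The relation
$$\lim_{N\to\infty}\ \sup_{E|Y|\le1}P[J_\varepsilon(m_n(X))\ge N]=0\quad\text{for all }\varepsilon>0,$$
with the supremum over distributions of $(X,Y)$, holds if and only if the norm is polyhedral.

**Remark.** The order $\log n$ in Theorem 2 is the largest possible. By (7) below, for any norm and $0\le Y\le1$, the expected number of upcrossings up to time $n$ is at most $3\log n/(b-a)$. Tie-breaking by indices and less regular sequences $k_n$, both admitted in [14], are not treated here.

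## 3 Proofs

Lemmas 1–7 come first, followed by the proofs of the results.

A polyhedral norm embeds isometrically into some $\mathbb R^D$ with the maximum norm, so for the upper bounds we work there. Balls are then cubes. The letter $\ell$ ranges over the $2D$ signed coordinate functionals. Constants $C$ may change from line to line and never depend on the distribution.

**Lemma 1.** There is $M=M(D)$ with the following property. Let $A_k\subset B_k$, $k=1,\dots,M$, be concentric closed cubes with centers $x_k$ and radii $a_k\le r_k$, where $r_1\ge\dots\ge r_M>0$. If the $B_k$ have a common point, then for some $k<l$
$$x_l\in A_k\quad\text{or}\quad A_l\subset\operatorname{int}B_k .$$

**Proof.** Suppose not, and let the common point be $0$. By the pigeonhole principle, pass to a long subsequence with $\|x_k/r_k-x_l/r_l\|\le\frac14$ for all $k,l$. Then $\|x_k-x_l\|\le r_k-\frac34r_l$ for $k<l$.

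Put $g_k=r_k-a_k$. Failure of the two alternatives gives $g_k>\frac34r_l$ and $g_l\le\frac14r_l$, respectively. Hence $r_{k+1}<r_k/3$ for $k\ge2$, and $g_k>2r_l$ for $l\ge k+2$.

Put $h_\ell(k)=\ell(x_k)+r_k\in[0,2r_k]$. For $k<l$, failure of the second alternative gives an $\ell$ with $h_\ell(l)-g_l\ge h_\ell(k)$. Color the pair by such an $\ell$. For large $M$, Ramsey's theorem gives even indices $k<l<n$ with $(k,l)$ and $(l,n)$ of the same color. Then
$$2r_n\ge h_\ell(n)\ge h_\ell(l)\ge g_l>2r_n,$$
a contradiction. □

Let $\Omega=\mathbb R^D\times[0,1]$, where the second coordinate will serve to break ties. Sets and functions on $\mathbb R^D$ are regarded as sets and functions on $\Omega$.

A *neighborhood* is a Borel set $B\subset\Omega$ together with a center $x$ and a radius $r(B)>0$ such that $(B)\subset B\subset[B]$. Here $(B)$ and $[B]$ are the open and the closed cube with this center and radius. The *$\ell$-plane* of $B$ is $\{y:\ell(y-x)=r(B)\}$. A finite family of neighborhoods with distinct centers is *sparse* if no point lies in more than $M$ of the closed cubes.

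We repeatedly use the following *selection*. List finitely many neighborhoods by nonincreasing radius, and keep each one unless an earlier kept one *absorbs* it. Absorption will be specified each time.

If $a_k=r_k/3$ in Lemma 1, the first alternative implies the second. Compactness and selection therefore give the covering property

(C) If every point of a compact set is the center of a given neighborhood, then the open cubes of a sparse subfamily cover the set.

We also use that, of two intersecting closed cubes, the larger contains a vertex of the smaller.

In Lemmas 2–5, $\lambda$ is any finite measure on $\Omega$. Write $A\prec B$ if $A,B$ are concentric, $A\subset B$ and $r(A)\le r(B)$. For $L\ge1$, write $A\prec_LB$ if also $\lambda(B)\ge L\lambda(A)$.

**Lemma 2.** Let $Q_x\prec A_x\prec_LB_x$ have center $x\in E$, with $\{Q_x\}$ sparse. Give $x$ the weight $\lambda(Q_x)$. Let $w$ be the resulting measure on $E$ and $W=w(E)$. Call $x$ *crowded* if $w([A_x])>\sqrt L\,\lambda(A_x)$. With $C=C(D)$:

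a) The crowded centers have total weight at most $CL^{-1/2}W$.

b) There is a sparse subfamily of $\{B_x\}$, with union $G$, such that each $A_z$ lies in one of its members, except for centers $z$ of total weight at most $CL^{-1/2}(W+\lambda(G))$.

**Proof.** a) Each $[Q_x]$ meets fewer than $2^DM$ others of at least its size. So $E$ splits into $2^DM$ classes with pairwise disjoint cubes $[Q_x]$. In one class, select among the crowded $A_x$, where $x$ absorbs $z$ if $[Q_z]\subset(A_x)$. The kept $A_x$ are sparse by Lemma 1. The crowded weight of the class is therefore at most
$$\sum_{\rm kept}\lambda(A_x)\le L^{-1/2}\sum_{\rm kept}w([A_x])\le ML^{-1/2}W.$$

b) Select among the $B_x$ with $x$ not crowded, where $x$ absorbs $z$ if $z\in[A_x]$ or $[A_z]\subset(B_x)$. The kept family is sparse by Lemma 1. The weight absorbed in the first way is at most
$$\sum_{\rm kept}\sqrt L\,\lambda(A_x)\le ML^{-1/2}\lambda(G).\qquad□$$

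For $0<\varepsilon<1$ and $Q\prec B$ with center $x$, put
$$T(Q,B)=\big\{\ell:\ \lambda\big(B\cap\{\ell(y-x)\le r(Q)\}\big)\le\varepsilon\lambda(B)\big\}.$$
These are the directions in which almost all the mass of $B$ lies beyond $Q$.

**Lemma 3.** In the setting of Lemma 2, assume also that for all $x$
$$Q_x\prec_LA_x,\qquad r(B_x)\le2r(Q_x),\qquad T(Q_x,A_x)=T(Q_x,B_x)=T,$$
with $T$ independent of $x$. Then there are $F\subset E$ and disjoint sets $B_x'\subset B_x$, $x\in F$, such that $\lambda(B_x\setminus B'_x)\le2D\varepsilon\lambda(B_x)$ and
$$\lambda\Big(\bigcup_{x\in E}Q_x\Big)\le(1+2D\varepsilon)\sum_{x\in F}\lambda(B_x)+C(D)\,\varepsilon^{-2}L^{-1/2}W. \tag{1}$$

**Proof.** Order $E$ by nonincreasing $r(B_x)$. For $\ell\notin T$, say that $x$ *$\ell$-cuts* a later $z$ if $[B_z]$ meets both $[B_x]$ and the $\ell$-plane of $B_x$. Call $x$ *$\ell$-bad* if the centers it $\ell$-cuts have weight more than $\varepsilon\lambda(B_x)$.

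*First step: the bad centers have small weight.* Fix $\ell\notin T$ and select among the $\ell$-bad centers that are not crowded. Here $x$ absorbs $u$ if

(i) $u\in[A_x]$, or

(ii) $[A_u]\subset(B_x)$, and the $\ell$-planes of $B_x$ and $B_u$ have distance at most $2r(B_u)$.

Two centers that $\ell$-cut the same $z$ satisfy the distance condition, and each of their cubes contains a vertex of $[B_z]$. By Lemma 1, at most $2^DM$ kept centers $\ell$-cut any given $z$. Thus
$$\sum_{\rm kept}\lambda(B_x)\le2^DMW/\varepsilon .$$

The weight in (i), which includes $x$ itself, is at most $L^{-1/2}\lambda(B_x)$. For $u$ as in (ii) put
$$O_u=A_u\cap\{\ell(y-u)\le r(Q_u)\}\subset B_x .$$
Since $\ell\notin T$, we have $\lambda(O_u)\ge\varepsilon L\lambda(Q_u)$.

Consider a point of $O_u$ with first coordinate $y$, and let $h$ be the distance from $y$ to the $\ell$-plane of $B_x$. By (ii),
$$r(A_u)-r(Q_u)<h\le4r(B_u)\le8r(Q_u).$$
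So $[Q_u]$ is within distance $h$ of $y$ and has side at least $h/4$. It therefore contains a cube of side $h/4$ lying in the cube of radius $5h/4$ around $y$. By sparseness and comparison of volumes, each point lies in at most $10^DM$ of the sets $O_u$. Hence the weight in (ii) is at most $10^DM\lambda(B_x)/(\varepsilon L)$.

Together with Lemma 2a, this shows that all bad centers have total weight at most $C\varepsilon^{-2}L^{-1/2}W$.

*Second step: choice of $F$.* Select among the centers that are not bad. Now $x$ absorbs $z$ if $[Q_z]\subset(B_x)$ or if $x$ $\ell$-cuts $z$ for some $\ell\notin T$. The kept set $F$ satisfies (1). Put
$$B'_z=B_z\cap\{\ell(y-z)>r(Q_z)\text{ for all }\ell\in T\}.$$
Then $\lambda(B_z\setminus B_z')\le2D\varepsilon\lambda(B_z)$.

Let $x$ precede $z$ in $F$, with $[B_x]\cap[B_z]\ne\emptyset$. As $[Q_z]\not\subset(B_x)$, there is an $\ell$ with $\ell(z)+r(Q_z)\ge\ell(x)+r(B_x)$. Then $[B_z]$ meets the $\ell$-plane of $B_x$. Since $z$ was kept, $\ell\in T$. Therefore $B'_z\cap B_x=\emptyset$. □

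Let $f:\Omega\to[0,1]$ be measurable and $0<a<b<1$. A neighborhood of positive measure is *low* if the $\lambda$-mean of $f$ over it is less than $a$, and *high* if this mean exceeds $b$. A *chain* is a sequence $B_1\prec B_2\prec\cdots$ whose members are alternately low and high, starting with either kind. Along a chain,
$$\lambda(B_{j+1})/\lambda(B_j)\ge\min\{b/a,\ (1-a)/(1-b)\}>1. \tag{2}$$

**Lemma 4.** For $\delta>0$ there is $K=K(D,a,b,\delta)$ with the following property. Suppose that each of finitely many centers has a chain of $K$ members, all contained in a set $G$, whose successive radii grow by a factor of at least $120$. Then the union of the first members has measure at most $\delta\lambda(G)$.

**Proof.** We may assume that $\lambda$ is concentrated on $G$. We use the standard fact that there are $3^D$ shifted dyadic grids such that every closed cube lies in a grid cube of at most six times its side.

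Apply this to every second member of a chain and use the pigeonhole principle. For any given $n$ and large $K$, each center $x$ obtains cubes $R_0(x)\subset\dots\subset R_{n^2}(x)$ from a single grid such that:

- $R_0(x)$ contains the first member of the chain;
- for $j\ge1$, $R_j(x)$ contains the closed cubes of a low and a high member whose radii are at least ten times the side of $R_{j-1}(x)$.

We say that these two members have *level* $j$. At the cost of a factor $3^D$, all centers use the same grid.

Let $\mathcal P_j$ consist of the maximal cubes among the $R_j(x)$. Let $f_j$ be $f$ averaged over each cube of $\mathcal P_j$, and equal to $f$ elsewhere. This is a reversed martingale. By orthogonality of its increments, some $i\le n^2-n$ satisfies
$$\int|f_i-f_{i+n}|\,d\lambda\le\lambda(G)/\sqrt n .$$
For each cube of $\mathcal P_{i+1}$ retain one center $x$ for which it equals $R_{i+1}(x)$, and put $v(x)=\lambda(R_{i+1}(x))$. It suffices to bound $\sum v(x)$. From now on only members of levels $i+2,\dots,i+n$ at retained centers are considered.

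Let $B$ be such a member, with center $x$. Any cube $R_i(z)\in\mathcal P_i$ that meets $[B]$ has side $t<r(B)/4$. Otherwise all of $[B]$ would be within distance $9t$ of $z$. This would give $R_{i+1}(x)\subsetneq[B]\subset R_{i+1}(z)$, contrary to maximality.

Put $\tau=(b-a)/4$. Call $x$ *exceptional* if the mean of $|f_i-f_{i+n}|$ exceeds $\tau$ over one of its members. Choose one such member for each exceptional center and select, where $B$ absorbs a member at $z$ if $R_{i+1}(z)\subset(B)$. Lemma 1 with $a_k=r_k/3$ gives
$$\sum_{x\ \rm exceptional}v(x)\le\frac{M\lambda(G)}{\tau\sqrt n}.$$

Let $x$ not be exceptional. The function $f_{i+n}$ is constant on $R_{i+n}(x)$. Hence at each of the $n-1$ levels, one of the two members $B$ satisfies $|\int_B(f-f_i)\,d\lambda|\ge\tau\lambda(B)$. Only cubes of $\mathcal P_i$ that meet the boundary of $[B]$ contribute to this integral. So for some $\ell$,
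$$\lambda(Z_\ell(B))\ge\tau\lambda(B)/(2D), \tag{3}$$
where $Z_\ell(B)$ is the part of $B$ covered by the cubes of $\mathcal P_i$ that meet the $\ell$-plane of $B$.

For fixed $\ell$, select among all members satisfying (3). Here $B$ absorbs a member $B'$ at $z$ if $R_{i+1}(z)\subset(B)$ and their $\ell$-planes have distance at most $r(B')/4$. The distance condition holds whenever $Z_\ell(B)$ meets $Z_\ell(B')$. By Lemma 1, no point lies in more than $M$ of the kept sets $Z_\ell(B)$.

For given $B$ and $z$, the distance condition determines $r(B')$ up to a factor $5/3$. So $B$ absorbs at most one member at each center, counting $B$ itself. The corresponding $v(z)$ sum to at most $\lambda(B)$. Summation over the kept $B$ and over $\ell$ yields
$$(n-1)\sum_{x\ \text{not exceptional}}v(x)\le4D^2M\lambda(G)/\tau .$$
It remains to take $n$ large. □

**Lemma 5.** There is $K_0=K_0(D,a,b)$ with the following property. Let $\{Q_x\}$ be sparse, $l\ge1$, and let each $x$ have a chain of $lK_0$ members, all $\succ Q_x$. Then some sparse family of low members has a union of measure at least $2^l\lambda(\bigcup Q_x)$.

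**Proof.** By iteration it suffices to treat $l=1$. Put $\Lambda=\lambda(\bigcup Q_x)$, and suppose that every sparse family of low members has a union of measure less than $2\Lambda$. Then $W\le2M\Lambda$ in every application of Lemmas 2 and 3 below.

Put $c_0=16^{-D}/8$ and fix a small $\varepsilon$, depending on $D,a,b$. Choose $L$ so large that in these applications the exceptional weight in Lemma 2b and the last term in (1) are at most $\varepsilon c_0\Lambda$. By (2), the relation $\prec_L$ holds after a bounded number of steps along any chain.

Apply Lemma 2b with $B_x$ the last low member and $A_x$ a member boundedly many steps earlier. Delete the exceptional centers and end each chain at $A_x$. All chains now lie in a set of measure less than $2\Lambda$.

Next delete the centers having a subchain as in Lemma 4 with $\delta=1/8$. The remaining $Q_x$ cover measure at least $\Lambda/4$. If $K_0$ is large, each remaining chain has as many consecutive members as we wish with radii within a factor $2$. Otherwise members taken at a suitable fixed odd spacing would form a subchain as in Lemma 4.

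From such a run, (2) and Ramsey's theorem give a long chain
$$B_1^-\prec_LB_1^+\prec_LB_2^-\prec_LB_2^+\prec_L\cdots,$$
with $B_s^-$ low and $B_s^+$ high, such that the pair $\big(T(B_s^-,B_t^-),T(B_s^-,B_t^+)\big)$ is the same for all $s<t$. There are at most $16^D$ possible pairs. Restrict to a class of centers that share this pair and whose $Q_x$ cover measure at least $2c_0\Lambda$.

Let $\Psi_s$ be the largest measure of the union of a sparse subfamily of $\{B_s^-(x)\}$. Lemma 2b for $(Q,B_1^-,B_2^-)$ gives $\Psi_2\ge c_0\Lambda$. We claim that $\Psi_s\ge c_0\Lambda$ implies $\Psi_{s+3}>(1+\varepsilon)\Psi_s$. After boundedly many steps this contradicts $\Psi_s<2\Lambda$.

Suppose that the claim fails, and take a family attaining $\Psi_s$. Lemma 2b for $(B_s^-,B_{s+2}^+,B_{s+3}^-)$ gives a set $G$ with $\lambda(G)\le(1+\varepsilon)\Psi_s$. After deletion of weight at most $\varepsilon\Psi_s$, it contains $B_{s+2}^+(x)$ for all centers of the family.

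Lemma 3 for $(B_s^-,B_{s+1}^+,B_{s+2}^+)$ now gives high members inside $G$ whose measures sum to at least
$$\frac{1-2\varepsilon}{1+2D\varepsilon}\,\Psi_s\ge(1-C\varepsilon)\lambda(G),\qquad C=C(D).$$
Their disjoint parts $B'_x$ show that
$$\int_Gf\,d\lambda\ge(b-2D\varepsilon)(1-C\varepsilon)\lambda(G).$$
In the same way, Lemma 3 for $(B_s^-,B_{s+1}^-,B_{s+2}^-)$ gives
$$\int_G(1-f)\,d\lambda\ge(1-a-2D\varepsilon)(1-C\varepsilon)\lambda(G).$$
Since $b>a$ and $\lambda(G)>0$, the sum of these inequalities is false for small $\varepsilon$. □

We return to the regression problem. Put $\lambda_0=\mu\otimes\text{Lebesgue}$ on $\Omega$ and
$$U(x;y,v)=\mu\{z:\|z-x\|<\|y-x\|\}+v\,\mu\{z:\|z-x\|=\|y-x\|\}.$$
For fixed $x$, the variables $U_i=U(x;X_i,V_i)$ are independent and uniform on $[0,1]$. Almost surely the neighbors are the indices with the smallest $U_i$.

For $0<p<1$, the set $B(x,p)=\{U(x;\cdot)<p\}$ has $\lambda_0$-measure $p$. If $p>\mu(\{x\})$, it is a neighborhood whose radius is the least $r$ with $\mu\{z:\|z-x\|\le r\}\ge p$. Otherwise it is contained in $\{x\}\times[0,1]$.

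By (C), those $x$ with $\mu(\{x\})<p$ for which $B(x,p)$ contains a given point have measure at most $Mp$. This gives Stone's inequality in the form
$$\int\!\!\int_{B(x,p)}g\,d\lambda_0\,\mu(dx)\le(M+1)\,p\int g\,d\mu\qquad(g\ge0\text{ on }\mathbb R^D). \tag{4}$$

Let $Y\ge0$ and $EY\le1$. For a constant $t_0>0$ put
$$g_t(y)=E(Y\wedge t\,|\,X=y),\qquad\varphi(p)=t_0\,p^{-\beta/(1-\beta)},\qquad \bar m(p,x)=\frac1p\int_{B(x,p)}g_{\varphi(p)}\,d\lambda_0 .$$

**Lemma 6.** For $0<a<b$, every decreasing sequence $(q_j)$ in $(0,1)$ and $N\ge2$,
$$\mu\{x:\mathrm{Up}_{a,b}(\bar m(q_j,x))\ge N\}\le C(D,\beta,a,b)\,\frac{\log N}N .$$

**Proof.** Let $N$ be large and let $E$ be a compact subset of this set. On $p\le\mu(\{x\})$ the function $\bar m(p,x)$ is monotone. So each $x\in E$ has $2N-2$ increasing neighborhoods $B(x,p)$ at which $\bar m$ is alternately below $a$ and above $b$.

For $p'<p$, concavity of $t\mapsto g_t$ gives $\bar m(p,x)\ge(p'/p)^{1/(1-\beta)}\bar m(p',x)$. So the masses of these neighborhoods grow by a factor of at least $(b/a)^{1-\beta}$ in every two steps.

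Put $L=N^4$ and $\varepsilon=(b-a)/2$. Take $K_0$ from Lemma 5 for the thresholds $a/(1+a)$ and $(b-\varepsilon)/(1+b-\varepsilon)$. For some $S$ with $N/(C\log N)\le S\le N$, we can choose among the neighborhoods of each $x$
$$Q_s(x)\prec_LP_s(x)\prec A_s(x)\prec_LQ_{s+1}(x),\qquad0\le s<S,$$
where $\prec_L$ refers to $\lambda_0$, and where there are $K_0\lceil\log_2L\rceil$ alternating neighborhoods from $P_s(x)$ to $A_s(x)$. We call the latter the *middle members*.

*First step: a forest.* By (C), there is a finite $Z_0\subset E$ such that $\{Q_0(z):z\in Z_0\}$ is sparse and covers $E\times[0,1]$. Lemma 2b successively gives $Z_0\supset Z_1\supset\dots\supset Z_S$ with $\{Q_s(z):z\in Z_s\}$ sparse.

A *node* is a pair $u=(s,z)$ with $s<S$ and $z\in Z_s$. Write $Q_u=Q_s(z)$ and give $u$ the weight $\lambda_0(Q_u)$. Except for weight $CL^{-1/2}$ at each stage $s$, every node has a *parent* $(s+1,z')$, with $z'\in Z_{s+1}$ and $A_s(z)\subset Q_{s+1}(z')$. Fix the parents and put $p_u^*=\lambda_0(Q_{s+1}(z'))$.

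Assign each point of $E\times[0,1]$ to the first node $u$ of stage $0$, in some fixed order, for which $Q_u$ contains it. Following parents then gives the point a *path*. The point lies in $Q_u$ for all $u$ on its path.

*Second step: two negligible kinds of nodes.* A node $u$ with a parent is *calm* if each of its middle members $B$, of mass $p$ say, satisfies
$$\int_B\big(g_{\varphi(p)}-g_{\varphi(p_u^*)}\big)\,d\lambda_0\le\varepsilon p. \tag{5}$$
Consider the calm children of one parent of mass $p^*$, and put $g=g_{\varphi(p^*)}$. The $\lambda_0$-means of $g$ over their middle members are alternately below $a$ and above $b-\varepsilon$.

Apply Lemma 5 with $\lambda=(1+g)\lambda_0$ and $f=g/(1+g)$. A sparse family of low members inside the parent has $\lambda$-measure at most $M(1+a)p^*$. So these children have weight at most $Cp^*/L$. The calm nodes of one stage therefore have weight at most $C/L$.

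Let $w$ be the measure that places the weight of every node at its center. Its total mass is at most $MS$. Call $u$ *overloaded* if $w([Q_u])>L\lambda_0(Q_u)$. By sparseness, such nodes have weight at most $M^2S/L$ at each stage.

Call a node *active* if it has a parent and is neither calm nor overloaded. The other nodes have total weight at most $C/N$. Let $\pi(u)$ be the $\lambda_0$-measure of the points whose path contains $u$. Then
$$\sum_{u\ \rm active}\pi(u)\ge S\,(\mu(E)-C/N). \tag{6}$$

*Third step: charging the active nodes to $EY$.* On $\Omega\times(0,\infty)$ consider the measure
$$\nu(d(y,v),dt)=P[Y>t\,|\,X=y]\,\lambda_0(d(y,v))\,dt,$$
which has total mass $EY\le1$. For each active $u$ choose a middle member $B_u$, of mass $p_u$, that violates (5). The set
$$\Delta_u=B_u\times(\varphi(p_u^*),\varphi(p_u)]$$
then has $\nu(\Delta_u)>\varepsilon p_u$.

Select among the $B_u$. Here $u$ absorbs $u'$ if the center of $u'$ lies in $[Q_u]$, or if both $[Q_{u'}]\subset(B_u)$ and $p_u<p^*_{u'}$. The last inequality holds whenever $\Delta_u$ meets $\Delta_{u'}$. By Lemma 1, no point lies in more than $M$ kept sets $\Delta_u$. Hence $\sum_{\rm kept}p_u\le M/\varepsilon$.

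For the nodes absorbed in the first way, including $u$ itself, the sum of $\pi$ is at most $w([Q_u])\le L\lambda_0(Q_u)\le p_u$. A node $u'$ absorbed in the second way satisfies $Q_{u'}\subset B_u$ and $\lambda_0(Q_{u'})\le p_u<p^*_{u'}$. Each path contains at most one such node, so these nodes also contribute at most $p_u$.

The left side of (6) is thus at most $2M/\varepsilon$, and the assertion follows. □

**Lemma 7.** Let $0<a<b$, $\delta=(b-a)/5$, $a'=a+2\delta$ and $b'=b-2\delta$. There are $t_0$, a decreasing sequence $(q_j)$ and $C$, all independent of the distribution, such that
$$E\,\mathrm{Up}_{a,b}(m_n(x))\le C\,\Upsilon(x)+\Gamma(x),$$
where $\Upsilon(x)=\mathrm{Up}_{a',b'}(\bar m(q_j,x))$ and $\int\Gamma\,d\mu\le C$.

**Proof.** Choose $0<\eta<1/8$ with
$$1-4\eta>\beta,\qquad(1-4\eta)a'-\delta\ge(1+2\eta)a,\qquad(1+7\eta)b'+\delta\le b.$$
Put
$$n_j=\lceil(1+\eta)^j\rceil,\qquad\kappa_j=cn_j^\beta,\qquad p_j=\kappa_j/n_j,\qquad p_j^\pm=(1\pm4\eta)p_j .$$
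For $j\ge j_0$, with $j_0$ large, we have $p_j^+<1$ and $n_j<n_{j+1}\le(1+2\eta)n_j$. Moreover, on $[n_j,n_{j+1}]$ the sequence $k_n=\lceil cn^\beta\rceil$ lies in $[\kappa_j,(1+2\eta)\kappa_j]$ and has increments at most $1$. The times before $n_{j_0}$ contribute at most $n_{j_0}$ upcrossings and will be ignored.

Let $(q_j)$ be the decreasing arrangement of all $p_j^\pm$, $j\ge j_0$. Choose $t_0$ such that $\varphi(p_j^+)\ge2bk_{n_{j+1}}$ for these $j$.

*First step: comparison in one block.* Fix $x$ and the block $[n_j,n_{j+1})$. Let $m_n'$ be the estimate formed with $Y_i'=Y_i\wedge\varphi(p_j^+)$. Either $m_n'=m_n$, or both exceed $b$. Let $H_j$ be the event
$$\#\{i\le n_{j+1}:U_i<p_j^-\}\le\kappa_j,\qquad\#\{i\le n_j:U_i<p_j^+\}\ge(1+2\eta)\kappa_j .$$
By Chernoff's inequality, $\sum_jn_{j+1}P(H_j^c)\le C$.

On $H_j$, throughout the block, every available index with $U_i<p_j^-$ is a neighbor, and every neighbor has $U_i<p_j^+$. Hence $m_n\ge S_j^-/(1+2\eta)$ and $m_n'\le S_j^+$, where
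$$S_j^-=\frac1{\kappa_j}\sum_{i\le n_j}(Y_i\wedge\varphi(p_j^-))I_{[U_i<p_j^-]},\qquad S_j^+=\frac1{\kappa_j}\sum_{i\le n_{j+1}}Y_i'I_{[U_i<p_j^+]} .$$
We have $ES_j^-=(1-4\eta)\bar m(p_j^-,x)$ and $ES_j^+\le(1+7\eta)\bar m(p_j^+,x)$. Both variances are at most
$$v_j(x)=n_{j+1}\kappa_j^{-2}E\big[(Y_1\wedge\varphi(p_j^-))^2I_{[U_1<p_j^+]}\big].$$
By (4) and the geometric growth of $\kappa_j$,
$$\int\sum_jv_j\,d\mu\le C\sum_j\kappa_j^{-1}E(Y\wedge C\kappa_j)^2\le C\,EY .$$

Call the block *low* if $\bar m(p_j^-,x)<a'$, *high* if $\bar m(p_j^+,x)>b'$, and *mixed* if it is both. A time $n$ in the block is *unexpected* if $m_n<a$ and the block is not low, or if $m_n>b$ and the block is not high.

Put $\theta_j=n_j$ for a mixed block. Otherwise let $\theta_j$ be the first unexpected time, or $\infty$ if there is none. This is a stopping time. On $H_j$, an unexpected time forces $S_j^-$ or $S_j^+$ to deviate from its mean by at least $\delta$. So
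$$P[\theta_j<\infty]\le I_{[j\text{ mixed}]}+P(H_j^c)+2v_j/\delta^2 .$$

*Second step: upcrossings between blocks.* There is a constant $j^*$ with $p^+_{j+j^*}<p_j^-$ for all $j$. Suppose that $j_1\le j_2\le\dots\le j_{2r}$ are alternately low and high blocks, with $j_1<j_3<\cdots$. Among any $2j^*+1$ consecutive pairs, take the low block of the first pair and the high block of the middle pair. This produces successive upcrossings of $\bar m$, so $r\le C(1+\Upsilon(x))$.

This bounds the number of mixed blocks. It also bounds the number of upcrossings of $m_n$ whose endpoints lie in different blocks and are not unexpected. At most $2\,\#\{j:\theta_j<\infty\}$ further upcrossings have their endpoints in different blocks.

It now suffices to show that the upcrossings inside block $j$, counted on $H_j$, have expected number at most $C(P[\theta_j<\infty]+v_j)$.

*Third step: upcrossings inside a block.* The first such upcrossing ends at or after $\theta_j$. Let $u^*$ be the least $u<p_j^+$ with
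$$\sum_{i\le n_j}Y_i'I_{[U_i\le u]}>bk_{n_{j+1}},$$
and put $u^*=p_j^+$ if there is none. Let $\mathcal D=\{i\le n_{j+1}:U_i\le u^*\}$.

On $H_j$, if some neighbor lies outside $\mathcal D$, then the neighbors in $\mathcal D$ alone contribute more than $b$ to $m_n'$. So during each upcrossing, indices in $\mathcal D$ with total $Y_i'$ at least $(b-a)\kappa_j$ must become neighbors. Let $e_i$ be the number of times in the block after $\theta_j$ at which $i$ becomes a neighbor. The number of upcrossings is at most
$$I_{[\theta_j<\infty]}+\frac1{(b-a)\kappa_j}\sum_{i\in\mathcal D}Y_i'e_i .$$

If $U_i<p_j^-$, then $e_i\le1$ on $H_j$. Let $U_i\ge p_j^-$. An entry of $i$ at a time $n>i$ requires that $k_n=k_{n-1}+1$ and that $U_i$ has rank exactly $k_n$. Let $\sigma$ be the first such entry in the block after $\theta_j$. If there is none, then $e_i\le1$.

A later entry can occur only at the first time $n$ with $k_n=k_\sigma+t$, for some $t\ge1$. At that time $n-\sigma\ge(t-1)/(\beta p_j)$. The entry requires that at most $t$ of $U_{\sigma+1},\dots,U_n$ fall below $p_j^-$. Given the past at $\sigma$, this count is binomial with mean at least $(t-1)(1-4\eta)/\beta$. Since $1-4\eta>\beta$, Chernoff's inequality bounds the sum over $t$ of these probabilities by a constant.

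The quantities $Y_i'$, $U_i$, $u^*$ and $\theta_j$ are all known at time $\sigma$. The expected number of upcrossings on $H_j$ is therefore at most
$$C\,E\big[(1+W_j)I_{[\theta_j<\infty]}\big],\qquad W_j=\kappa_j^{-1}\sum_{i\in\mathcal D}Y_i' .$$

Finally let $h\ge16b$. Choose $u\le p_j^+$ such that $\kappa_j^{-1}\sum_{i\le n_j}Y_i'I_{[U_i\le u]}$ has mean $h/4$, or take $u=p_j^+$ if this is impossible. Suppose that $W_j>h$. If $u^*>u$, this sum is at most $2b\le h/8$, although its mean is $h/4$. If $u^*\le u$, the corresponding sum over $i\le n_{j+1}$ exceeds $h$, although its mean is at most $h/2$. Chebyshev's inequality gives $P[W_j>h]\le Cv_j/h^2$. Hence
$$E\big[W_jI_{[\theta_j<\infty]}\big]\le16b\,P[\theta_j<\infty]+Cv_j.\qquad□$$

**Proof of Theorem 1.**

a) By Lemma 7, Markov's inequality and Lemma 6, the probability is at most
$$\int\min\Big\{1,\frac{C\Upsilon+\Gamma}N\Big\}d\mu\le\frac CN\Big(1+\sum_{l=1}^N\mu\{\Upsilon\ge l\}\Big)\le C\frac{(\log N)^2}N .$$

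b) Let $X$ be uniform on a segment, identified with $[0,1]$. Put $\theta=1/(2bN+1)$, $\delta=1/(8N)$ and
$$Y=\sum_{i=1}^N\frac{2b}{\varepsilon_i}I_{F_i}(X),\qquad F_i=\{x\in[0,\theta]:\ (l_ix/\theta)\bmod1\le\varepsilon_i\},$$
with positive integers $l_i$. Then $EY=2bN\theta\le1$. Condition on the query $X$ lying in $[0,\theta]$. For $i=1,\dots,N$ make the following choices in turn.

First take a time $s_i$, later than all times chosen so far, at which the neighbors avoid $F_1\cup\dots\cup F_{i-1}$ with probability at least $1-2\delta$. This is possible because that set is a finite union of intervals of conditional probability at most $\delta$. Next put $\varepsilon_i=\delta/(Ns_i)$.

Then take $t_i>s_i$, and afterwards $l_i$, so large that the $i$-th summand contributes more than $b$ to $m_{t_i}(X)$ with probability at least $1-\delta$. This is possible by the law of large numbers. Indeed, as $l_i\to\infty$, the indicators of $F_i$ at the sample points in $[0,\theta]$ converge in law, jointly with the positions, to Bernoulli$(\varepsilon_i)$ variables independent of each other and of the positions.

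The first $s_i$ observations avoid $F_i\cup\dots\cup F_N$ with probability at least $1-\delta$. So with conditional probability at least $1-4N\delta=1/2$, we have $m_{s_i}(X)=0$ and $m_{t_i}(X)>b$ for all $i$. The unconditional probability is at least $\theta/2$.

c) We may assume $b<1$. Let $\delta,a',b'$ be as in Lemma 7. For large $n$, let $\tilde m_n(x)$ be the $\lambda_0$-mean of $m$ over $B(x,cn^{\beta-1})$. The mean over $B(x,p)$ is constant on $p\le\mu(\{x\})$. So (C) and Lemma 5, with $\lambda=\lambda_0$ and $f=m$, give
$$\mu\{x:\mathrm{Up}_{a',b'}(\tilde m_n(x))\ge N\}\le Ce^{-N/C}.$$

With $p=cn^{\beta-1}$ we have
$$\Big|k_nm_n(x)-\sum_{i\le n}Y_iI_{[U_i<p]}\Big|\le\Big|k_n-\sum_{i\le n}I_{[U_i<p]}\Big| .$$
Bernstein's inequality therefore gives $\sum_{n\ge n^*}P[|m_n(x)-\tilde m_n(x)|>\delta]\le C/n^*$ for all large $n^*$.

For the initial segment, let $I_n$ indicate that $n$ is a neighbor at time $n$. Sequential ranks are independent, so the $I_n$ are independent, with means $k_n/n$. Also
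$$|m_n-m_{n-1}|\le(I_n+k_n-k_{n-1})/k_n .$$
Since $Ee^{I_n/k_n}\le e^{2/n}$ and $\sum_{n=2}^{n^*}(k_n-k_{n-1})/k_n\le\log n^*$, we obtain, for any norm,
$$E\exp\sum_{n=2}^{n^*}|m_n(x)-m_{n-1}(x)|\le(n^*)^3. \tag{7}$$
Take $n^*=\lceil e^{(b-a)N/10}\rceil$. By (7), the probability of $N/2-1$ upcrossings up to time $n^*$ is exponentially small in $N$. By the two preceding estimates, so is the probability of $N/2$ upcrossings from time $n^*$ on. □

**Proof of Theorem 2.**

*First step: a configuration of points.* By a theorem of Klee [12], a convex body of dimension at least two is a polytope if all its two-dimensional sections through a fixed interior point are polygons. So we can work in a plane whose unit disc is not a polygon.

In this plane the norm is differentiable on a dense set of unit vectors. Its gradient takes infinitely many values there, since otherwise the norm would be a maximum of finitely many linear functionals. Put $R=100^{4N}$. By passing to a convergent sequence, we find unit vectors $u_0,\dots,u_{R-1}$ with distinct gradients $\ell_t$, and a vector $u$, such that $\ell_t(u_s)>0$ and $\ell_t(u)>0$ for all $s,t$.

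Let $e$ be a vector of the plane independent of $u$. The $\ell_t$ have dual norm one, so the numbers $\alpha_t=\ell_t(e)/\ell_t(u)$ are distinct. Number them increasingly. Put $v_s=\sigma_su-e$, with $\sigma_s$ slightly larger than $\alpha_s$. Then
$$\ell_t(v_s)>0\ \text{ for }s\ge t,\qquad\ell_t(v_s)<0\ \text{ for }s<t.$$

Write $i\in\{0,\dots,R-1\}$ in base $100$, with digit positions $0,\dots,4N-1$. Let $\pi(i)$ arise by replacing each digit $z$ in an odd position by $99-z$. For small $\rho>0$ define
$$x_i=\rho^{2i}u_{\pi(i)},\qquad y_i=\rho^{2i+1}v_{\pi(i)} .$$
For a point $\rho^hw$ of this list with $h>2i$,
$$\|x_i-\rho^hw\|=\rho^{2i}-\rho^h\big(\ell_{\pi(i)}(w)+o(1)\big)\qquad(\rho\to0).$$
Points with $h<2i$ are much farther from $x_i$. Hence, for small $\rho$ and every $i'\ge i$, some ball centered at $x_i$ contains exactly the points
$$x_s\quad(i\le s\le i'),\qquad y_s\quad(i\le s\le i',\ \pi(s)\ge\pi(i)),$$
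and has no point of the list on its boundary.

*Second step: oscillating means.* Label the $x_s$ by $0$ and the $y_s$ by $1$. For a position $k$, let $i'$ be the largest index that agrees with $i$ in all positions above $k$. Suppose that the digit of $i$ in position $k$ is at most $89$. Then at least $10\cdot100^k$ indices $s\in[i,i']$ have a larger digit there, and at most $100^k$ have the same digit.

The former satisfy $\pi(s)>\pi(i)$ exactly when $k$ is even. So the mean label in the ball is at least $10/21$ for even $k$, and at most $1/12$ for odd $k$. For different positions of this kind, the numbers of points in the balls differ by a factor of at least $5$.

For uniformly distributed $i$, each of the $2N$ pairs of positions $(2l,2l+1)$ contains a digit above $89$ with probability $0.19$. By Markov's inequality, at least $3/5$ of all $i$ have at least $N$ pairs without such a digit. For these $i$, the mean label makes $N$ passages from at most $1/12$ to at least $10/21$ as the ball around $x_i$ shrinks.

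*Third step: sampling.* Take $R$ distant translates of the configuration. Let $X$ be uniform on the union of tiny congruent $d$-dimensional balls around the $2R^2$ points, and let $Y$ be the label. With probability at least $3/10$, the query $X$ is the center of $2N$ balls as just described. Their masses $p$ lie in $[1/(2R^2),1/R]$.

For each of these balls take $n=\lceil(c/p)^{1/(1-\beta)}\rceil\le e^{CN}$. These sample sizes increase as the balls shrink. Uniformly as $N\to\infty$, we have $np/k_n\to1$, and $k_n$ is exponentially large in $N$.

The sample points in the ball are the ones nearest to $X$. Apply Chebyshev's inequality to their number and to the sum of their labels. It shows that $m_n(X)$ is within $1/20$ of the mean label, except with probability $C/k_n$. A union bound over the $2N$ balls completes the proof. □

**Proof of the Corollary.** Necessity follows from Theorem 2 with $\varepsilon=1/5$.

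Let the norm be polyhedral. Since $J_\varepsilon(z_n-z_n')\le J_{\varepsilon/2}(z_n)+J_{\varepsilon/2}(z'_n)$, we may assume $Y\ge0$. Use the first step of the proof of Lemma 7 with $a=1$ and $b=2$. By (C), the points $x$ having a high block form a set of measure at most $(M+1)EY/b'$. So for every $j_1\ge j_0$,
$$P\Big[\sup_nm_n(X)>2\Big]\le(n_{j_1}+C)\,EY+\sum_{j\ge j_1}P(H_j^c).$$
Applied to $2Y/h$, this shows that $P[\sup_nm_n(X)>h]\to0$ as $h\to\infty$, uniformly over $EY\le1$.

Every $\varepsilon$-fluctuation of a sequence in $[0,h]$ passes strictly across one of the intervals $[i\varepsilon/4,(i+1)\varepsilon/4]$, $1\le i\le4h/\varepsilon$. Further, $r$ such passages across one interval entail at least $r/2-1$ upcrossings of it. Theorem 1a for these finitely many intervals gives the assertion. □
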